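# TIGHT SEPARATIONS BETWEEN REGRET BOUNDS FOR UCB-GS IN ONE-TO-ONE MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

UCB-GS matches $N$ players to $K$ arms by running Gale–Shapley on upper confidence bound rankings. Its player-pessimal stable regret is at most the cover bound $\Lambda$ of Liu et al. (2020), which was recently sharpened to two linear programs $\Psi\le\Gamma\le\Lambda$. We determine how much these refinements can gain and how much the same method leaves to be gained. We introduce the best bound $V$ that follows from the two facts behind all three bounds: confidence width $\sqrt{6\log T/n}$ after $n$ observations, and stability under the submitted rankings. For one-to-one markets with $K\ge N$, $N$ sufficiently large and $T\to\infty$, we find the worst-case ratios among the four bounds up to constant factors. The worst case of $\Lambda/\Gamma$ is $\Theta(NK\log N)$ and that of $\Lambda/\Psi$ is $\Theta(N^2K)$, whereas earlier examples reached order $K$. The worst case of $\Psi/V$ is $\Theta(N)$, so the method allows one further factor of order $N$ and no more. On each market family attaining these ratios, $V$ has the order of the actual regret. Finally, the asymptotic coefficient of $V$ is NP-hard to approximate within $N^{1-\xi}$ for every fixed $\xi>0$.

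## 1 INTRODUCTION

The Gale–Shapley (GS) algorithm computes a stable matching from the preferences of the two sides of a market (Gale & Shapley, 1962). On many platforms, one side discovers its preferences only by being matched. Liu et al. (2020) modeled this situation as a bandit problem with $N$ players and $K$ arms. Their algorithm, UCB-GS, runs GS in every round on the players' upper confidence bound rankings.

The regret analysis of UCB-GS is based on blocking triplets, each consisting of a blocking pair and the arm that its player holds. A fixed triplet blocks $O(\log T)$ of the selected matchings in expectation. Covering the matchings that hurt a target player by triplets therefore gives a regret bound $\Lambda$. Anonymous (2027) observed that this bound counts some rounds repeatedly. Sharing triplet counts across matchings gives their linear program $\Gamma$, and sharing observation counts across triplets gives a smaller program $\Psi$. They exhibit markets with $\Lambda/\Gamma=\Theta(K)$ and markets with $\Gamma/\Psi=\Theta(N)$. The second ratio is the largest possible in order, but their upper bound on the first is $O(NK\log K)$.

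Two questions remain. How large can the gain over $\Lambda$ be? And can a more careful count improve $\Psi$ again?

We answer both for one-to-one markets with sufficiently large $N$, as $T\to\infty$. Table 1 lists the resulting ratios. (1) We define the best bound $V$ obtainable from the two facts used by the existing analyses, and prove $\Psi\le(1+o(1))NV$ and $\Lambda\le(1+o(1))N^2KV$. (2) We show that the worst case of $\Lambda/\Gamma$ is $\Theta(NK\log N)$. This requires both a new example and a rounding argument that replaces $\log K$ by $\log N$. (3) We construct markets with $\Lambda/\Psi=\Theta(N^2K)$, and markets with $\Psi/V=\Theta(N)$ and $\Gamma/V=\Theta(N^2)$. The latter exhibit a third source of overcounting. On the families in (2) and (3), an information-theoretic lower bound shows that $V$ is tight. (4) We prove that $V$ is hard to approximate. We also give a three-player example showing that $V$ limits the method of analysis and is not a lower bound on the regret.

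**Table 1: Worst-case ratios between regret bounds as $T\to\infty$.**

| Ratio | Earlier example | Earlier upper bound | Worst case |
|---|---|---|---|
| $\Lambda/\Gamma$ | $\Theta(K)$ | $O(NK\log K)$ | $\Theta(NK\log N)$ |
| $\Lambda/\Psi$ | $\Theta(K)$ | $O(N^2K\log K)$ | $\Theta(N^2K)$ |
| $\Gamma/\Psi$ | $\Theta(N)$ | $2N$ | $\Theta(N)$ |
| $\Psi/V$ | – | – | $\Theta(N)$ |
| $\Gamma/V$ | – | – | $\Theta(N^2)$ |
| $\Lambda/V$ | – | – | $\Theta(N^2K)$ |

The earlier entries follow from Anonymous (2027), whose examples have $N=2$ or $K\le N+1$. The last column holds for all $K\ge N\ge N_0$, where $N_0$ is an absolute constant.

## 2 RELATED WORK

The closest results are Propositions 7 and 17 and Theorems 11 and 13 of Anonymous (2027), which give the earlier entries of Table 1. Kong et al. (2024) improve the analysis of UCB-GS under a condition on the preferences. Sankararaman et al. (2021) prove regret lower bounds under serial dictatorship. Basu (2025) and Xu et al. (2026) study programs over matchings that minimize regret subject to information constraints. The programs considered here maximize regret subject to limits on the algorithm's errors.

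Several of our tools are known. Theorem 4 adapts the primal-dual argument for covering problems (Bar-Yehuda & Even, 1981), and Theorem 5 ends with the set cover bound of Chvátal (1979). Theorem 8 uses affine hashing (Carter & Wegman, 1979). Our markets contain nearly tied means, in the spirit of hardness constructions for stable marriage with ties (Manlove et al., 2002). The regret lower bounds use a rival who must explore the target's arm, as in Liu et al. (2020, Example 2) and Anonymous (2027, Theorem 12). The connection between side observations and independent sets goes back to Mannor & Shamir (2011).

## 3 PRELIMINARIES

**Problem setting.** We use the model of Anonymous (2027). There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $2\le N\le K$. The pair $(p_j,a_k)$ yields independent rewards in $[0,1]$ with mean $\mu_{j,k}$. Each player's means are distinct and define its preferences. Each arm has a known strict ranking of the players. A matching is an injection $m:[N]\to[K]$. The pair $(p_j,a_k)$ blocks $m$ if $\mu_{j,k}>\mu_{j,m(j)}$ and $a_k$ is unmatched or ranks $p_j$ above its holder. A matching without blocking pairs is stable.

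Fix a target $p_i$, and let $\underline m$ be the player-pessimal stable matching. The regret gap of $a_k$ is $\Delta_{i,k}=\mu_{i,\underline m(i)}-\mu_{i,k}$. The regret of selecting $m_1,\dots,m_T$ is $\mathbb E\sum_t\Delta_{i,m_t(i)}$. Call $m$ *bad* if $\Delta_{i,m(i)}>0$. Bad matchings are unstable. We assume that one exists, since otherwise all the bounds vanish. An algorithm is *uniformly good* if, on every Bernoulli market, the positive part of each player's regret is $o(T^\alpha)$ for all $\alpha>0$.

**UCB-GS.** Let $N_{j,k}(t)$ count the rounds up to $t$ in which $p_j$ holds $a_k$, and let $\widehat\mu_{j,k}(t)$ be the average reward in those rounds. The index in round $t$ is
$$U_{j,k}(t)=\widehat\mu_{j,k}(t-1)+\sqrt{3\log t/(2N_{j,k}(t-1))},$$
or $+\infty$ for an unobserved pair. UCB-GS runs player-proposing GS on the rankings given by these indices. We write $R(T)$ for the target's regret under UCB-GS, with $T\ge2$.

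**Blocking triplets and the existing bounds.** Put $\theta=6\log T$. The triplet $\tau=(p_j,a_k,a_{k'})$ blocks $m$ if $m(j)=k'$ and $(p_j,a_k)$ blocks $m$. Its blocking arm is $a_k$, its assigned pair is $(p_j,a_{k'})$, and its gap is $\Delta_\tau=\mu_{j,k}-\mu_{j,k'}$. Let $B_\tau$ be the set of matchings it blocks. For $\Delta_{i,\ell}>0$, let $\mathcal M_\ell=\{m:m(i)=\ell\}$. A cover of $\mathcal M_\ell$ is a set $Q$ of triplets with $\mathcal M_\ell\subseteq\bigcup_{\tau\in Q}B_\tau$. Define
$$\Lambda(T)=\sum_{\ell:\Delta_{i,\ell}>0}\Delta_{i,\ell}\min_{Q\text{ covers }\mathcal M_\ell}\ \sum_{\tau\in Q}\Big(5+\frac{\theta}{\Delta_\tau^2}\Big),$$
$$\Gamma(T)=\max\Big\{\sum_m\Delta_{i,m(i)}x_m:\ x\ge0,\ \sum_mx_m\le T,\ \sum_{m\in B_\tau}x_m\le5+\frac\theta{\Delta_\tau^2}\ \text{ for all }\tau\Big\}.$$
For $d>0$, let $\mathcal S_{j,k'}(d)$ be the union of the nonempty sets $B_\tau$ with assigned pair $(p_j,a_{k'})$ and $\Delta_\tau\ge d$. Let $H_{j,k'}(d)$ be the number of such triplets. The bound $\Psi(T)$ is obtained by adding to $\Gamma(T)$ the joint constraints
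$$\sum_{m\in\mathcal S_{j,k'}(d)}x_m\le\lfloor\theta/d^2\rfloor+2+2\sqrt{H_{j,k'}(d)+1}\qquad\text{for all }j,\ k',\ d>0.$$
Anonymous (2027, Theorem 6, Proposition 7 and Lemma 16) prove
$$R(T)\le\Psi(T)\le\Gamma(T)\le\Lambda(T),\qquad \Gamma(T)\le2N\Psi(T).\tag{1}$$

The *worst-case ratio* of two bounds $X$ and $Y$ is the supremum of $\limsup_{T\to\infty}X(T)/Y(T)$ over all targets in markets with $N$ players and $K$ arms. Constants in $O$, $\Omega$ and $\Theta$ are absolute. The notation $o(1)$ and the phrase "for large $T$" refer to a fixed market. We often omit the argument $T$.

## 4 THE LIMIT OF THE EXISTING ANALYSIS

Apart from controlling rare confidence failures, the proofs that $\Lambda$, $\Gamma$ and $\Psi$ bound the regret use two facts about each round.

- **(F1)** Every pair satisfies $\mu_{j,k}\le U_{j,k}(t)\le\mu_{j,k}+\sqrt{\theta/N_{j,k}(t-1)}$, where $\theta/0=+\infty$.
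- **(F2)** The matching $m_t$ is stable when the players rank arms by these indices, with some breaking of ties.

The joint constraints charge an observation to a pair only when its player belongs to a blocking pair. However, the count in (F1) grows whenever the pair is matched. Suppose that two matchings both contain the pairs $e$ and $e'$, and that all their blocking triplets have assigned pair $e$ and $e'$, respectively. Then $\Psi$ gives them separate budgets, although selecting either one uses up both. The next definition accounts for these observations.

**Definition 1.** A sequence of matchings is *admissible* if its own counts satisfy $N_{j,k'}(t-1)\le\theta/\Delta_\tau^2$ whenever $\tau=(p_j,a_k,a_{k'})$ blocks its $t$-th term. Let $V(T)$ be the maximum of $\sum_t\Delta_{i,m_t(i)}$ over admissible sequences of length at most $T$.

**Proposition 2.** *A sequence is admissible if and only if there are indices for which (F1) and (F2) hold in all its rounds.*

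Appending copies of $\underline m$ preserves admissibility and regret. Thus $V$ is exactly the largest regret over $T$ rounds consistent with (F1) and (F2), and no argument from these facts alone can give a smaller bound. It also refines $\Psi$, up to an additive term independent of $T$.

**Theorem 3.** *In every market, $R(T)\le V(T)+2NK$ and $V(T)\le\Psi(T)$.*

Appendix A proves both statements.

## 5 UPPER BOUNDS ON THE RATIOS

We first limit every further refinement based on (F1) and (F2).

**Theorem 4.** *In every market, $\Psi\le(1+o(1))NV$ and $\Lambda\le(1+o(1))N^2KV$.*

The proof appends bad matchings to an admissible sequence until none can be added. The triplets that prevent further additions form a cover. Their cost is charged to the observation counts, whose sum grows by $N$ per round. Appendix A gives the details.

**Theorem 5.** *In every market, $\Lambda=O(NK\log N)\,\Gamma$ for large $T$.*

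Rounding a fractional cover directly loses $O(N\log K)$ per arm, because there can be $K^{\Omega(N)}$ matchings. We show that, at a constant loss, each player's arms can be grouped into $N^{O(1)}$ classes that the cover does not distinguish. Appendix B gives the proof.

## 6 TIGHTNESS ON THREE MARKET FAMILIES

### 6.1 A Common Construction

We describe each family by a small combinatorial object and then embed it in a market.

A *template* has a set $W$ of workers, a set $A$ of slots and a set $\Omega$ of states. Its size is $3+|\Omega|+|A|$. Each slot has an ordered list of some workers and ranks the unlisted workers after them. Each worker $w$ has a set $H_w\subseteq A$ of favorites, empty unless specified. A state $\omega$ selects a set $A_\omega$ of exactly $|W|$ *required* slots. For each required slot, it declares an initial segment of the list *eligible*, by default the whole list.

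A *configuration* is a state $\omega$ together with a bijection from $W$ to $A_\omega$ that gives each required slot an eligible worker. A *template triplet* $(w,h,a)$ has $h\in H_w$ and $a\in A\setminus H_w$. It blocks a configuration if $w$ holds $a$, and $h$ is empty or ranks $w$ above its holder. The configuration is then *blocked at* $(w,a)$. We require that configurations exist and that all of them are blocked.

Four numbers correspond to the four bounds.

- $\kappa$ is the least number of template triplets that together block all configurations.
- $\gamma$ is the largest total of nonnegative weights on configurations such that each triplet blocks weight at most one.
- $\psi$ is the largest total such that weight at most one is blocked at each pair.
- $v$ is the supremum of $L/q$ over integers $q\ge1$ and $q$-sequences of length $L$. A *$q$-sequence* is a sequence of configurations in which every pair at which a term is blocked occurs in fewer than $q$ earlier terms.

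The definitions give $1\le v\le\psi\le\gamma\le\kappa\le|A|^3$. Put $\varepsilon=1/(8K^2)$ and $u=\theta/\varepsilon^2$.

**Lemma 6.** *Let a template have size at most $N/2$, let $K\ge N$, and let $1\le\lambda\le\kappa$. There is a Bernoulli market with $N$ players and $K$ arms in which, for large $T$,*
$$\Lambda=\Theta(K\kappa u),\quad\Gamma=\Theta((\gamma+\lambda)u),\quad\Psi=\Theta((\psi+\lambda)u),\quad V=\Theta((v+\lambda)u).$$
*In this market, every uniformly good algorithm, including UCB-GS, gives the target regret $\Omega(\lambda u)$ for large $T$.*

Apart from matchings that are cheap to cover, the target loses its arm in one of two ways. Either a rival explores that arm, which contributes $\lambda$, or the workers form a configuration. Appendix C gives the market and the proof.

### 6.2 Combining the Two Refinements

**Theorem 7.** *For all $K\ge N\ge24$, there is a market in which, for large $T$,*
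$$\Lambda=\Theta(N^2Ku),\qquad\Gamma=\Theta(Nu),\qquad\Psi,\ V,\ R=\Theta(u).$$

In each configuration, an arbitrary half of $2n$ workers form blocking pairs with one vacant slot, chosen from $n=\Theta(N)$ possibilities. An integral cover needs more than $n$ triplets for every vacancy, while a fractional cover pays $2$ per vacancy. The joint constraints merge all the vacancies. Appendix D.1 gives the proof.

### 6.3 The Logarithmic Factor

**Theorem 8.** *For all $K\ge N\ge2^{35}$, there is a market in which, for large $T$, the quantities $\Gamma,\Psi,V,R$ have the same order and $\Lambda=\Theta(NK\log N)\,\Gamma$.*

Here a worker's slot identifies a small set of its favorites, half of which would accept it. A fractional cover spreads its weight over that set. An integral cover must choose particular members, and it needs $\Omega(\log N)$ of them for an average pair. Otherwise, enough workers can be assigned to slots where all the chosen triplets fail. Appendix D.2 gives the proof. We have not optimized the threshold on $N$.

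### 6.4 A Third Source of Overcounting

**Theorem 9.** *For all $K\ge N\ge24$, there is a market in which, for large $T$,*
$$\Lambda=\Theta(N^2Ku),\qquad\Gamma=\Theta(N^2u),\qquad\Psi=\Theta(Nu),\qquad V,\ R=\Theta(u).$$

The template has $n^2=\Theta(N^2)$ configurations with disjoint sets of blocking triplets. Yet each configuration is blocked at two pairs such that every other configuration contains at least one of them. All configurations therefore share one budget, up to a factor of two. Appendix D.3 gives the proof.

Combining (1), Theorems 3–5 and Theorems 7–9 gives the following result.

**Corollary 10.** *For all $K\ge N\ge2^{35}$, the worst-case ratios have the orders in the last column of Table 1.*

## 7 HARDNESS AND SCOPE

Removing the third source of overcounting is computationally hard, even when the orders of the earlier bounds are known.

**Theorem 11.** *For every fixed $\xi\in(0,1)$, it is NP-hard to approximate $\limsup_{T}V(T)/\log T$ within a factor $N^{1-\xi}$, given the arm rankings and rational means. This holds even for markets with $K=N$, $\Lambda=\Theta(N^2u)$ and $\Gamma,\Psi=\Theta(Nu)$ for large $T$.*

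Theorem 4 concerns arguments from (F1) and (F2). Other properties of UCB-GS can give a larger improvement on individual markets.

**Proposition 12.** *For every $\zeta\in(0,1/4]$, there is a market with $N=K=3$ in which $\liminf_TV(T)/\log T\ge3/(2\zeta^2)$ and $\limsup_TR(T)/\log T\le33$.*

The additional property is that the confidence width in round $t$ involves $\log t$ in place of $\log T$. Appendix E proves both statements.

## 8 CONCLUSION

We determined the asymptotic worst-case ratios among the blocking-triplet bounds for large one-to-one markets. The two refinements of Anonymous (2027) can improve the cover bound by a factor of order $N^2K$, the most that (F1) and (F2) allow. On other markets they leave a factor of order $N$, and this is also the largest possible. Our constructions rely on nearly tied means and large horizons. They do not determine the ratios for equally spaced means or for short horizons.

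## A PROOFS OF PROPOSITION 2 AND THEOREMS 3 AND 4

*Proof of Proposition 2.* Suppose that (F1) and (F2) hold and that $\tau=(p_j,a_k,a_{k'})$ blocks $m_t$. Then
$$\mu_{j,k}\le U_{j,k}(t)\le U_{j,k'}(t)\le\mu_{j,k'}+\sqrt{\theta/N_{j,k'}(t-1)},\tag{2}$$
where the middle inequality follows from (F2). Hence $N_{j,k'}(t-1)\le\theta/\Delta_\tau^2$.

Conversely, take an admissible sequence. In each round, give the assigned pairs the largest index allowed by (F1) and all other pairs the smallest. Break ties in favor of assigned arms. A blocking pair under these rankings would give a true blocking triplet with $\Delta_\tau>\sqrt{\theta/N_{j,k'}(t-1)}$, contrary to admissibility. □

*Proof of Theorem 3.* Call round $t$ *regular* if every previously observed pair satisfies
$$|\widehat\mu_{j,k}(t-1)-\mu_{j,k}|\le\sqrt{3\log t/(2N_{j,k}(t-1))}.$$
Round 1 is regular. Hoeffding's inequality and a union bound over pairs and counts show that round $t\ge2$ is irregular with probability at most $2NK/t^2$. The expected number of irregular rounds is thus at most $2NK$.

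In a regular round, (2) holds even with $6\log t$ in place of $\theta$. Deleting the irregular rounds only lowers the counts, so the regular rounds form an admissible sequence. Regret gaps are at most one, which gives $R\le V+2NK$.

In an admissible sequence, the terms in $\mathcal S_{j,k'}(d)$ have distinct values of $N_{j,k'}(t-1)$, all at most $\theta/d^2$. There are at most $\lfloor\theta/d^2\rfloor+1$ such terms. Since $B_\tau\subseteq\mathcal S_{j,k'}(\Delta_\tau)$, the multiplicities of the matchings satisfy every constraint of $\Psi$. □

*Proof of Theorem 4.* Given an admissible sequence with final counts $n_{j,k'}$, call a triplet with assigned pair $(p_j,a_{k'})$ *exhausted* if $\theta/\Delta_\tau^2<n_{j,k'}$. A matching can be appended exactly when no exhausted triplet blocks it, and exhausted triplets stay exhausted. A matching blocked by $\tau$ occurs at most $\theta/\Delta_\tau^2+1$ times. Hence, for large $T$, every admissible sequence of bad matchings has length at most $T$.

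*The bound on $\Psi$.* Start with the empty sequence. While some bad matching can be appended, append one with the largest regret gap. For $g>0$, the terms with regret gap at least $g$ form an initial segment, of length $L_g$. Let $n_{j,k'}$ be the counts after this segment. Their sum is $NL_g$, and every matching with regret gap at least $g$ is now blocked by an exhausted triplet.

For each pair that has an exhausted triplet, let $d$ be the smallest gap of such a triplet. The corresponding sets $\mathcal S_{j,k'}(d)$ contain all these matchings. Since $d\le1$, the right side of each joint constraint is $(1+o(1))\theta/d^2\le(1+o(1))n_{j,k'}$, uniformly in $g$. Every feasible $x$ therefore satisfies
$$\sum_{m:\Delta_{i,m(i)}\ge g}x_m\le(1+o(1))NL_g.$$
Integrate over $g\in(0,1]$. The integral of the left side is at least the objective value of $x$. The integral of $L_g$ is the regret of our sequence, which is at most $V$.

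*The bound on $\Lambda$.* Fix $\ell$ with $\Delta_{i,\ell}>0$, and append matchings from $\mathcal M_\ell$ to the empty sequence until none can be added. If the length is $L$, then $\Delta_{i,\ell}L\le V$.

Each $m\in\mathcal M_\ell$ is blocked by an exhausted triplet. Replacing its blocking arm by the same player's best blocking arm keeps it exhausted. That arm is among the player's first $N$ choices, because the player either holds one of these choices or one of them is unmatched. So $\mathcal M_\ell$ has a cover with at most $N$ exhausted triplets per assigned pair. Its cost is at most
$$(1+o(1))N\sum_{j,k'}n_{j,k'}=(1+o(1))N^2L.$$
Multiply by $\Delta_{i,\ell}$ and sum over $\ell$. □

## B PROOF OF THEOREM 5

Fix $\ell$ with $\Delta_{i,\ell}>0$, and give $\tau$ the cost $\Delta_\tau^{-2}$. A fractional cover assigns weights $y_\tau\ge0$ so that each matching in $\mathcal M_\ell$ is blocked by total weight at least one. Let $F$ be its minimum cost.

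For large $T$, an optimal dual solution multiplied by $\theta$ is feasible for $\Gamma$, so $\Delta_{i,\ell}\theta F\le\Gamma$. Also $5+\theta/\Delta_\tau^2\le2\theta/\Delta_\tau^2$. It suffices to find an integral cover of cost $O(N\log N)F$ and then sum over $\ell$.

Chvátal (1979) shows that a weighted set cover instance with $n$ elements has a cover costing at most $1+\log n$ times any fractional cover. This settles the case $K\le2N$, so assume $K>2N$. Let $\mathrm{Top}(j)$ be the first $2N$ choices of $p_j$. The *core* consists of $a_\ell$ and all arms in these sets.

**Step 1. Simplifying the fractional cover.** Start with an optimal fractional cover. If $\tau=(p_j,a_k,a_{k'})$ has $a_k\notin\mathrm{Top}(j)$, remove its weight and add $y_\tau/N$ to each triplet $(p_j,a,a_{k'})$ with $a\in\mathrm{Top}(j)$. These triplets are cheaper than $\tau$, so the cost at most doubles. Coverage is preserved, because a matching containing $(p_j,a_{k'})$ leaves at least $N$ arms of $\mathrm{Top}(j)$ unmatched.

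Each matching is now blocked by at most $2N^2$ triplets of positive weight. Delete all weights below $1/(4N^2)$, double the others, and cap them at one. The result is a fractional cover $y$ of cost at most $4F$ whose nonzero weights lie in $[1/(2N^2),1]$.

**Step 2. Types of arms outside the core.** Fix $p_j$ and an arm $e$ outside the core. For $h\in[2N]$, consider the triplet with assigned pair $(p_j,e)$ whose blocking arm is the $h$-th choice of $p_j$. Let $y_h(e)$ be its weight and $g_h(e)$ its gap, and put $f(e)=\sum_hy_h(e)/g_h(e)^2$.

If $f(e)>0$, let $r$ be the last index with $y_r(e)>0$, and define
$$w_h(e)=\max\big\{g_r(e)^2/g_h(e)^2,\ N^{-3}\big\}\quad(h\le r),\qquad\phi(e)=\sum_{h\le r}y_h(e)w_h(e).$$
Since $g_r(e)^2f(e)\ge y_r(e)\ge1/(2N^2)$, we have
$$\phi(e)\le g_r(e)^2f(e)+2/N^2\le5g_r(e)^2f(e).$$
The *type* of $e$ consists of $r$ and the integers $\lfloor\log_2w_h(e)\rfloor$ for $h\le r$. Arms with $f(e)=0$ form one more type, with $\phi=0$.

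For fixed $r$, each $w_h(e)$ is a monotone function of the player's mean for $e$, with values in $[N^{-3},1]$. As this mean increases, the list of integers changes $O(N\log N)$ times. Thus each player has $O(N^2\log N)$ types.

If $e$ and $e'$ have the same type and $\phi(e')\le\phi(e)$, then
$$\sum_h\frac{y_h(e')}{g_h(e)^2}\le\frac{\sum_hy_h(e')w_h(e)}{g_r(e)^2}\le\frac{2\phi(e')}{g_r(e)^2}\le10f(e).\tag{3}$$
For the additional type, both ends of (3) are zero.

**Step 3. Equalizing the weights.** In each type of each player, call the $2N$ arms with smallest $\phi$ *representatives*. If the type has fewer arms, all are representatives. For every other arm $e$ of the type, put
$$y'_h(e)=\frac1N\sum_{e'\text{ representative}}y_h(e').$$
Keep all other weights. By (3), $y'$ costs at most $80F$.

To check coverage, take $m\in\mathcal M_\ell$. Consider in turn each player $p_j$ whose arm $e$ is outside the core and is not one of its representatives. Let $D$ be the set of ranks of its blocking arms in $\mathrm{Top}(j)$. At least $N$ representatives of the type of $e$ are currently unmatched. By averaging, one of them satisfies
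$$\sum_{h\in D}y_h(e')\le\sum_{h\in D}y'_h(e).$$
Move $p_j$ to that arm.

The final matching $m'$ lies in $\mathcal M_\ell$, and every core arm keeps its holder. Each moved player prefers all of $\mathrm{Top}(j)$ to both its old and new arms. Hence every player has the same blocking arms in $\mathrm{Top}(j)$ under $m$ and $m'$. The $y'$-weight blocking $m$ is therefore at least the $y$-weight blocking $m'$, which is at least one.

**Step 4. Rounding.** For each player, make each core arm and each representative a singleton class. The remaining arms of each type form one class. This gives $O(N^3\log N)$ classes per player.

Bundle the triplets that have the same player $p_j$, the same blocking arm in $\mathrm{Top}(j)$, and assigned arms in the same class. A bundle costs the sum of its members' costs. Since $y'$ is constant on each bundle, it is a fractional cover by bundles of the same cost.

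The classes of the $N$ assigned arms determine the holders of all core arms. They therefore determine which bundles block a matching. The set cover instance has only $N^{O(N)}$ distinct elements, and Chvátal's bound gives a cover of cost $O(N\log N)F$. □

## C PROOF OF LEMMA 6

### C.1 Market Construction

The players are a target, a rival, a selector, one controller $z_\omega$ for each state, the workers, and spare players. The arms are $a^*$, the rival's home $a^\circ$, a home $b_\omega$ for each controller, the slots, and spare arms. At least $K/2$ arms are spare.

Put $\delta=\varepsilon/\sqrt\lambda$ and $\eta=\varepsilon^2$. Since $\lambda\le K^3$, we have $\eta\le\delta/8$. All base means equal $1/4$, with the following exceptions.

| Player | Base means |
|---|---|
| target | $3/4$ at $a^*$ |
| rival | $1/2+\delta$ at $a^\circ$ and $1/2$ at $a^*$ |
| $z_\omega$ | $3/4$ at $b_\omega$ and $1/2$ on $A_\omega$ |
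| worker $w$ | $1/4+\varepsilon$ on $H_w$ |

Add $k\eta/K$ to every base mean at the $k$-th arm, and use Bernoulli rewards. Each player's means are then distinct.

The ranking of $a^*$ starts with the rival, the controllers and the target, in that order. The ranking of $a^\circ$ starts with the rival. The ranking of $b_\omega$ starts with the selector and then $z_\omega$. A slot $a$ ranks the workers as in the template. If $a\in A_\omega$, it places $z_\omega$ below the workers eligible in $\omega$ and above the other workers. It ranks all remaining players last. Unspecified choices are arbitrary.

Every blocking triplet $\tau$ is of one of four kinds.

- *Large* triplets have gap at least $1/5$. There are at most $K^3$ of them, so their bounds $5+\theta/\Delta_\tau^2$ sum to at most $u$ for large $T$.
- The *rival* triplet, with blocking arm $a^\circ$ and assigned arm $a^*$, has gap within $\delta/8$ of $\delta$. Thus $\theta/\Delta_\tau^2\in[\lambda u/2,2\lambda u]$.
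- *Unit* triplets $(w,h,a)$, with $h\in H_w$ and $a\notin H_w$, have gap within $\varepsilon/8$ of $\varepsilon$. Thus $\theta/\Delta_\tau^2\in[u/2,2u]$.
- *Tiny* triplets have gap below $\eta$. Thus $\theta/\Delta_\tau^2\ge\theta/\eta^2\ge\kappa u$.

### C.2 Bad Matchings and Configurations

**Lemma 13.** *(a) Suppose that the target does not hold $a^*$ in $m$, and that no large or rival triplet blocks $m$. Then the workers form a configuration, and every template triplet blocking it also blocks $m$.*

*(b) For every configuration $f$ and spare arm $a_\ell$, some matching $m(f,\ell)$ extends $f$, gives $a_\ell$ to the target, and has as its non-tiny blocking triplets exactly the template triplets blocking $f$.*

*Proof.* (a) The holder of $a^*$ ranks above the target, or a large triplet would block. The rival triplet excludes the rival, so the holder is some $z_\omega$. A controller away from home has a large blocking triplet unless the selector holds that home. Hence all other controllers are at home.

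Each slot in $A_\omega$ must have a holder ranked above $z_\omega$. This holder is not a controller, so it is an eligible worker. As $|A_\omega|=|W|$, the workers form a configuration. Every other slot is unmatched or held by a player ranked below all workers. Thus the blocking template triplets also block $m$.

(b) Let $\omega$ be the state of $f$. Put $z_\omega$ at $a^*$, the selector at $b_\omega$, and the target at $a_\ell$. Put the rival and the other controllers at home, and the spare players at unused arms. For each player other than a worker, every arm with a larger base mean has a holder that it prefers. For workers, the unit triplets that block are exactly those blocking $f$. □

By (a), every matching that denies $a^*$ to the target is unstable. Hence $a^*$ is its only stable arm, and every other arm has regret gap in $[1/4,1]$.

### C.3 Evaluation of the Bounds

**Upper bounds.** The large triplets, the rival triplet and $\kappa$ template triplets cover all bad matchings. This gives $\Lambda=O(K\kappa u)$.

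In a feasible solution of either program, matchings blocked by large or rival triplets have total weight $O(\lambda u)$. Map the remaining bad matchings to their configurations. For large $T$, the triplet constraints leave weight at most $3u$ blocked by each template triplet, so the total is at most $3\gamma u$. In $\Psi$, the joint constraints with $d=7\varepsilon/8$ leave weight at most $3u$ blocked at each pair, so the total is at most $3\psi u$.

Similarly, an admissible sequence has $O(\lambda u)$ terms blocked by large or rival triplets. Its other bad terms give a $(\lfloor2u\rfloor+1)$-sequence, which has length $O(vu)$.

**Lower bounds from the template.** For a spare arm $a_\ell$, a cover of the matchings $m(f,\ell)$ contains a tiny triplet or at least $\kappa$ unit triplets. It costs at least $\kappa u/2$, so $\Lambda=\Omega(K\kappa u)$.

Now fix one spare arm. Take weights $x_f$ attaining $\gamma$ or $\psi$, and put weight $ux_f/2$ on $m(f,\ell)$. The total is at most $\kappa u/2$. This verifies the tiny triplet constraints, the joint constraints with $d<\eta$, and the horizon constraint for large $T$. The unit triplet constraints hold by the choice of $x_f$.

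For the weights attaining $\psi$, consider a joint constraint with $d\ge\eta$ and nonzero left side. Only unit triplets contribute, so $d\le9\varepsilon/8$ and the right side is at least $u/2$. The left side is at most $u/2$. Therefore $\Gamma=\Omega(\gamma u)$ and $\Psi=\Omega(\psi u)$.

For $V$, fix a $q$-sequence of length at least $vq/2$. Replace each term $f$ by $\lfloor u/(2q)\rfloor$ copies of $m(f,\ell)$. Before any term, the assigned pair of each of its unit blocking triplets has occurred fewer than $u/2$ times. The total length is at most $vu/2\le\kappa u$, which handles tiny triplets. The sequence is admissible, so $V=\Omega(vu)$ for large $T$.

**The regret lower bound.** We use the following form of the Lai–Robbins bound (Lai & Robbins, 1985; Anonymous, 2027, Lemma 32). Suppose that two Bernoulli markets differ only in one mean, with values $x\ne x'$ in $(0,1)$. Let $Z_T$ count the observations of that pair. If $\mathbb EZ_T=o(T^\alpha)$ in the first market and $\mathbb E[T-Z_T]=o(T^\alpha)$ in the second for all $\alpha>0$, then in the first
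$$\liminf_T\mathbb EZ_T/\log T\ge1/\mathrm{kl}(x\|x'),$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence.

Obtain the second market by raising the rival's mean at $a^*$ by $2\delta$. Its first choice changes from $a^\circ$ to $a^*$. Both arms rank it first, so in each market its first choice is its only stable arm. A uniformly good algorithm therefore satisfies both hypotheses. Moreover,
$$\mathrm{kl}(x\|x')\le\frac{(x-x')^2}{x'(1-x')}\le20\delta^2.$$
The target's regret gaps are nonnegative, and it loses at least $1/4$ whenever the rival holds $a^*$. Its regret is thus $\Omega(\log T/\delta^2)=\Omega(\lambda u)$.

UCB-GS is uniformly good by (1). Theorem 3 and (1) now give $V,\Psi,\Gamma=\Omega(\lambda u)$, completing the proof. □

## D THE THREE MARKET FAMILIES

In each template, only the workers called *learners* have favorites. Each learner has a private *rest slot*, which is one of its favorites. It is *active* when it holds a *work slot*, which is never a favorite.

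### D.1 Proof of Theorem 7

Take learners $l_1,\dots,l_{2n}$, together with $n$ guards, $n$ fillers and $n-1$ keepers. The rest slot of $l_j$ lists the guards and then $l_j$. Its work slot $s_j$ lists the fillers and then $l_j$. There are $n$ further slots $h_1,\dots,h_n$, called prizes. They list the keepers and are favorites of every learner. State $k\in[n]$ requires all slots except $h_k$. The size is $6n+3$, and we take the largest $n$ for which this is at most $N/2$.

In a configuration, the keepers fill the required prizes and the guards hold $n$ rest slots. Exactly the owners of these rest slots are active. Every $n$-element set $J$ of active learners occurs in every state. In state $k$, the blocking triplets are $(l_j,h_k,s_j)$ for $j\in J$.

For each $k$, a cover must omit fewer than $n$ learners, so $\kappa=n(n+1)$. Each configuration is blocked by $n$ of these $2n^2$ triplets, so $\gamma\le2n$. Two complementary sets $J$ in each state attain this value. Each configuration is blocked at $n$ of the $2n$ pairs $(l_j,s_j)$, so $v\le\psi\le2$. Apply Lemma 6 with $\lambda=1$, and use $R\le\Psi$. □

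### D.2 Proof of Theorem 8

**The template.** Let $b$ be the largest power of two with $2^{4b}\le N/8$. Then $b\ge8$ and $b=\Theta(\log N)$. Put
$$n=2^b,\qquad k=\lfloor N/(8bn)\rfloor,\qquad M=nk,\qquad L=bM\in[N/16,N/8].$$
Let $\mathbb F$ be the field with $bn$ elements. Fix a map $\chi:\mathbb F\to[b]$ whose fibers all have size $n$.

There are $b$ groups. Each has $M$ learners, divided into $n$ *teams* of size $k$, and $M$ guards, of whom $M/8$ are called sentries. A learner's rest slot lists the guards of its group and then that learner. For each $\beta\in\mathbb F$, there is a *block* of $k$ work slots. Every work slot lists groups $1,\dots,b$ in order, with the sentries last within each group.

For every team $\alpha$ and block $\beta$, there is a *cell* $(\alpha,\beta)$. It has its own $2b$ strong keepers and $b$ weak keepers, and the following slots.

- Its $2b$ prizes list its strong keepers, the learners of $\alpha$, and its weak keepers, in that order. They are favorites of the learners of $\alpha$.
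- Its $b$ strong parking slots list its strong keepers.
- Its $b$ weak parking slots list its weak keepers.

A state is a triple $(x,y,G)$ with $x\in\mathbb F\setminus\{0\}$, $y\in\mathbb F$, $G\subseteq[b]$ and $|G|=b/2$. It gives block $\beta$ and its slots the *color* $c(\beta)=\chi(x\beta+y)$. Cell $(\alpha,\beta)$ is *open* if $\alpha$ belongs to group $c(\beta)$.

The state requires all rest slots, work slots and prizes. It also requires the strong parking slots of open cells and the weak parking slots of the other cells. At a work slot of color $g$, groups $1,\dots,g$ are eligible, except that the sentries of group $g$ are excluded when $g\in G$.

There are $2L+3b(bn)^2$ workers and equally many required slots. The size is at most
$$2L+3+b^2n^3+4b^3n^2\le2L+n^4\le N/2.$$

**Lemma 14.** *In every configuration, each work slot of color $g$ is held by a member of group $g$, and each group in $G$ has at least $M/8$ active learners. Weak keepers hold exactly $b$ prizes in each open cell and no other prizes.*

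*Conversely, fix a state. For each $g\in G$, assign any $M/8$ learners of group $g$ to distinct work slots of color $g$. Choose any $b$ prizes in each open cell. Some configuration has exactly these active assignments and has weak keepers on exactly these prizes.*

*Proof.* Only the $2L$ group members are eligible for the $2L$ rest and work slots, so all of them are placed there. The rest slots of a group take $M$ of its members, leaving $M$ for work slots. Each color also has $M$ work slots. Summed over work slots, the holders' group numbers therefore equal the colors. Eligibility makes each group number at most the color, so equality holds at every slot.

For $g\in G$, the sentries must consequently hold rest slots, and the owners of these slots are active. The keepers of each cell fill its required slots. The parking slots take $b$ strong keepers if the cell is open and all weak keepers otherwise. This proves the first part.

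For the converse, put the sentries of each group in $G$ on the rest slots of its chosen learners. Put all other learners on their rest slots, and all remaining guards on the remaining work slots of their color. Fill the prizes as prescribed and put the other keepers on the required parking slots. □

An active learner's rest slot is held by a guard ranked above it. Hence the blocking triplets are exactly the $(l,h,a)$ in which $l$ is active at $a$ and $h$ is a favorite prize of $l$ held by a weak keeper. The *cell of a pair* $(l,a)$ is the cell given by the team of $l$ and the block of $a$.

**A fractional cover.** Give weight $16/(bL)$ to each of the $2bL^2$ triplets $(l,h,a)$ with $h$ a prize in the cell of $(l,a)$. Every configuration has at least $L/16$ active learners. The cell of each active pair is open and supplies $b$ blocking triplets. Thus every configuration is blocked by weight at least one, and weak duality gives
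$$\gamma\le32L.\tag{4}$$

**Integral covers.** We prove
$$\kappa>bL^2/64.\tag{5}$$
Let $Q$ contain at most $bL^2/64$ template triplets. For a learner $l$ and work slot $a$, let $Q(l,a)$ be the set of prizes $h$ with $(l,h,a)\in Q$. Call the pair *light* if $|Q(l,a)|\le b/8$. At least $7L^2/8$ of the $L^2$ pairs are light.

*Step 1. Choosing the state.* Call a light pair *live* if its cell is open and no other cell meeting $Q(l,a)$ is open. Choose $(x,y)$ uniformly. For $\beta\ne\beta'$, the pair $(x\beta+y,x\beta'+y)$ is uniform over ordered pairs of distinct field elements. For each color $g$,
$$\Pr[c(\beta)=g]=1/b,\qquad\Pr[c(\beta)=c(\beta')=g]\le1/b^2.$$
All cells meeting $Q(l,a)$ belong to the team of $l$. A light pair is therefore live with probability at least $1/b-(b/8)/b^2=7/(8b)$.

Fix $(x,y)$ with at least $49L^2/(64b)\ge3bM^2/4$ live pairs. Each group has at most $M^2$ live pairs, so at least $b/2$ groups have $M^2/2$ or more. Let $G$ consist of $b/2$ such groups.

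*Step 2. Choosing the assignments.* Fix $g\in G$. Its open cells partition the pairs of its learners and work slots of color $g$ into $k\times k$ arrays. Visit these cells in a fixed order, maintaining a set $P$ of disjoint pairs that is initially empty.

At each cell, choose $b$ of its $2b$ prizes uniformly and independently for the weak keepers. A live pair $(l,a)$ of this cell *survives* if no chosen prize belongs to $Q(l,a)$. This has probability at least
$$\prod_{r=0}^{b/8-1}\frac{b-r}{2b-r}\ge4^{-b/8}\ge\frac1n.$$
Add to $P$ a maximum matching among the surviving pairs whose two ends are still unused. These pairs form a bipartite graph of maximum degree at most $k$. By König's edge-coloring theorem its edges split into $k$ matchings, so we add at least a $1/k$ fraction of them.

Let $X_C$ count the live pairs of cell $C$ whose ends are unused when $C$ is visited. It is determined before the random choice at $C$, so
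$$\mathbb E|P|\ge\frac1{nk}\sum_C\mathbb EX_C=\frac1M\sum_C\mathbb EX_C.$$
Each pair in the final $P$ shares an end with at most $2M$ live pairs. Hence $\sum_CX_C\ge M^2/2-2M|P|$. Combining the two inequalities gives $\mathbb E|P|\ge M/6$. Fix an outcome with $|P|\ge M/8$, and retain exactly $M/8$ pairs.

*Step 3. An uncovered configuration.* Different groups have different cells, so we can make these choices for all $g\in G$ together. Choose prizes arbitrarily in the remaining open cells, and apply Lemma 14.

Every active pair $(l,a)$ is live and survives. Survival excludes weak keepers from the prizes of $Q(l,a)$ in its own cell. Liveness excludes them from the prizes of $Q(l,a)$ in other cells. No triplet in $Q$ blocks this configuration, which proves (5).

By (4) and (5), $\kappa/\gamma>bL/2048=\Omega(N\log N)$. Lemma 6 with $\lambda=\gamma$ and (1) give $\Gamma,\Psi,V,R=\Theta(\gamma u)$ and $\Lambda/\Gamma=\Omega(NK\log N)$. Theorem 5 gives the matching upper bound. □

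### D.3 Proof of Theorem 9

A *switch* consists of a learner $l$, a partner $l'$, a rest slot with list $(l',l)$, and a work slot with list $(l,l')$. Both slots are always required, so these two workers fill them. The rest slot is never the blocking slot of a template triplet that blocks. A state can *force* $l$ to be active by making it the only eligible worker at its work slot.

Our template has two identical sides. Each side has $n$ switches, with learners $l_j$ and work slots $s_j$. It also has guards $g_1,\dots,g_n$, each with a parking slot that lists only that guard, and $n-1$ keepers. Its $n$ prizes $h_1,\dots,h_n$ are favorites of all its learners. Each prize lists the keepers and then
$$l_1,\ g_1,\ l_2,\ g_2,\ \dots,\ l_n,\ g_n.$$
State $r\in[n]$ assigns *level* $r$ to the first side and level $n+1-r$ to the second. On a side of level $j$, it requires all slots except the parking slot of $g_j$, and forces $l_j,\dots,l_n$ to be active. The size is $9n+3$, and we take the largest $n$ for which this is at most $N/2$.

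On a side of level $j$, the keepers and $g_j$ must fill the prizes. If $g_j$ holds $h_k$, then $(l_j,h_k,s_j)$ blocks. When only the forced learners are active, this is the only blocking triplet on that side. Using the first side gives $\kappa\le n^2$ and $\psi\le n$.

Let $f_{r,k}$ be a configuration of state $r$ in which only forced learners are active and a guard holds $h_k$ on each side. These $n^2$ configurations have disjoint sets of blocking triplets, so $\gamma=\kappa=n^2$. The configurations $f_{r,1}$ are blocked at disjoint sets of pairs, so $\psi=n$.

Finally, let the last term of a $q$-sequence have state $r$. It is blocked at $(l_r,s_r)$ on the first side and at $(l_{n+1-r},s_{n+1-r})$ on the second. Every earlier term of state at most $r$ contains the first pair. Every earlier term of state at least $r$ contains the second. The length is thus at most $2q-1$, so $v\le2$. Apply Lemma 6 with $\lambda=1$, and use Theorem 3 for the upper bound on $R$. □

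## E PROOFS OF THEOREM 11 AND PROPOSITION 12

*Proof of Theorem 11.* Take a graph on $[n]$ with independence number $\alpha$. For each vertex $j$, create a switch with learner $l_j$ and work slot $s_j$, and a prize $h_j$ that is a favorite of $l_j$ alone. All prizes list the same $n-1$ keepers. State $j$ requires all slots except $h_j$. It forces $l_j$ and the learners of the neighbors of $j$ to be active.

A configuration of state $j$ is blocked only by $(l_j,h_j,s_j)$, so $\kappa=\gamma=\psi=n$. We claim that $v=\alpha$.

For each vertex of a maximum independent set, take one configuration of that state with only the forced learners active. These form a $1$-sequence, so $v\ge\alpha$. In any $q$-sequence, each term has fewer than $q$ predecessors whose states are equal or adjacent to its own. Greedy coloring splits the terms into $q$ classes, each with distinct and pairwise nonadjacent states. The length is at most $q\alpha$, which proves the claim.

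Apply Lemma 6 with $N=K=8n+6$ and $\lambda=1$. The market has rational means and is constructed in polynomial time. The three earlier bounds have the stated orders, and $V=\Theta(\alpha u)$. An $N^{1-\xi}$-approximation of the coefficient of $V$ would approximate $\alpha$ within $n^{1-\xi/2}$ for all large $n$. This is NP-hard (Zuckerman, 2007). □

*Proof of Proposition 12.* Every arm ranks $p_1\succ p_2\succ p_3$, the target is $p_3$, and
$$(\mu_{j,k})=\begin{pmatrix}1/2+\zeta&1/4&1/2\\1/2+\zeta&1/2&1/4\\1/4&3/4&1/2\end{pmatrix}.$$
Write a matching as the list of the players' arms. The unique stable matching is $(a_1,a_2,a_3)$. The bad matchings are $m'=(a_3,a_2,a_1)$ and $m''=(a_2,a_3,a_1)$, both with regret gap $1/4$.

The matching $m'$ is blocked only by $(p_1,a_1,a_3)$ and $(p_2,a_1,a_2)$, each of gap $\zeta$. Repeating it gives $V\ge\theta/(4\zeta^2)$ for large $T$.

For UCB-GS, we use the regular rounds of Appendix A. The expected number of irregular rounds is at most $18$. The triplet $(p_1,a_1,a_2)$ blocks $m''$ and has gap at least $1/4$. So $m''$ is selected in at most $96\log T+1$ regular rounds.

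Suppose that a regular round $t$ selects $m'$. Then $N_{2,2}(t-1)\le6\log t/\zeta^2$, so at most that many earlier rounds selected the stable matching. All triplet gaps are at least $\zeta$ and there are nine pairs. Hence at most $9(6\log t/\zeta^2+1)$ earlier regular rounds selected unstable matchings.

For $t$ beyond a threshold depending only on $\zeta$, at least $t/2$ earlier rounds must therefore be irregular. By Markov's inequality, this has probability at most $36/t$. Summing over $t$ gives
$$\limsup_TR(T)/\log T\le(96+36)/4=33.\qquad\square$$
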